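# Regret Lower Bounds and Optimal Algorithms for Self-Play in Game Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a dueling bandit problem whose arms are the strategies of a two-player game of perfect information. In each round the forecaster plays two strategies against each other, observes the winner, and pays their exploitability. Known regret bounds grow with the number $N$ of leaves of the game tree as $\sqrt{NT}$ or $N\log T$. We show that the savings of alpha-beta pruning can be kept even though every exploratory game is charged. On the alternating binary tree the minimax regret is $N^{0.3768\ldots}\sqrt T$ for $T\ge N$, and the worst-case coefficient of $\log T$ at gap $\Delta$ is $\sqrt N/\Delta$, both up to powers of $\log N$. The upper bounds hold on every tree, with no dependence on its depth, and are matched on all layered trees. One horizonless algorithm attains both the minimax bound and the exact asymptotic constant.

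## 1 Introduction

In a dueling bandit problem a forecaster repeatedly selects two arms and learns which one wins. Komiyama et al. (2015) determined the optimal regret when a Condorcet winner exists. Their constant is a sum of minima: every inferior arm has to be beaten, but only by its cheapest opponent. Thus only $K-1$ of the roughly $K^2/2$ pairs need $\log T$ comparisons.

Alpha-beta pruning rests on the same observation, that one refutation of a move is enough. Games of perfect information are also a natural source of dueling problems. Their strategies beat one another in cycles, yet backward induction gives a pure saddle point, which plays the role of the Condorcet winner. In a game the observation applies at every level of the tree. We ask whether the savings compound for a forecaster who learns by self-play.

The obstacle is that exploration is charged. An offline solver may sample any leaf at unit cost. A regret minimizer can afford to sample a leaf precisely only if it reaches that leaf with two nearly optimal strategies. It must therefore have approximately solved every subgame on the way, and pruning saves work precisely by leaving subgames unsolved.

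**Related work:** UCT (Kocsis and Szepesvári, 2006) is the standard bandit method for game trees, but its regret can be doubly exponential in the depth (Coquelin and Munos, 2007). Provable self-play algorithms exist for Markov games (Bai and Jin, 2020; Liu et al., 2021) and for trees with imperfect information (Fiegel et al., 2023). On a tree with $N$ leaves their bounds are of order at least $\sqrt{NT}$. The gap-dependent bound of Dou et al. (2021), for a weaker regret, is of order at least $N\log T$.

Kaufmann and Koolen (2017) studied best-move identification in trees with noisy leaves. Nameki et al. (2026) found the asymptotic sample complexity of comparing the root value with a threshold. Their recursion is the unit-cost analogue of the one in Section 2.1. In these problems the quality of the exploratory games is irrelevant.

Without noise, a proof of the value of a uniform tree has about $\sqrt N$ leaves (Knuth and Moore, 1975). Randomized search finds one in sublinear time (Snir, 1985), and the optimal exponent is due to Saks and Wigderson (1986) and Santha (1995). These lower bounds do not transfer directly to our problem, since a forecaster can buy weak evidence about many leaves at a small price (cf. Ben-David and Blais, 2020).

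**Contribution:** Let $P$ be the size of a proof and $Q$ the cost of noiseless randomized search, as defined in Section 2. On the alternating binary tree, $P\asymp\sqrt N$ and $Q\asymp N^{0.7537\ldots}$.

- **Regret bounds with pruning:** Our main result is that Screened Alpha-Beta (SAB) has regret $O(\sqrt{QT}\log N)$ on every tree, and regret $O((P\log N\log T+Q\log^2N)/\Delta)$ at gap $\Delta$. To our knowledge these are the first regret bounds for self-play with a polynomial saving in $N$.
- **Regret lower bounds:** On layered trees, each of $\sqrt{QT}$, $Q/\Delta$ and $(P\log T)/\Delta$ is necessary up to powers of $\log N$.
- **The optimal constant:** On every tree, the optimal coefficient of $\log T$ is the cost of the cheapest proof. A second version of SAB attains it without knowing $T$ and keeps the minimax bound.

## 2 Problem Setup

A known finite tree has root $o$ and $N\ge2$ leaves. Each internal node $u$ has at least two children and an owner $s(u)$, which is $+$ (Max) or $-$ (Min). If a game ends at leaf $\ell$, Max wins with unknown probability $\mu_\ell$. Let $V(u)$ be the minimax value of $u$, and let $v=V(o)$. The *side nodes* of a downward path are the children of its nodes that are not on the path.

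A strategy $x$ selects a child at every Max node, and a strategy $y$ selects a child at every Min node. Let $\mathcal L(x)$ and $\mathcal L(y)$ be the sets of leaves that can be reached under $x$ and under $y$. They share exactly one leaf, $\ell(x,y)$. Put
$$\underline V(x)=\min_{\ell\in\mathcal L(x)}\mu_\ell,\qquad \overline V(y)=\max_{\ell\in\mathcal L(y)}\mu_\ell,\qquad r(x,y)=\overline V(y)-\underline V(x).$$
We use the same notation for strategies *at $u$*, that is, in the subtree of $u$. These satisfy $\underline V(x)\le V(u)\le\overline V(y)$, and backward induction attains both equalities.

In round $t$ the forecaster selects $(x_t,y_t)$ and observes an independent Bernoulli outcome with mean $\mu_{\ell(x_t,y_t)}$. The regret is the cumulative exploitability $R(T)=\sum_{t\le T}r(x_t,y_t)$.

Let $(x^*,y^*)$ be a backward-induction pair. Up to a factor of two, the direct analogue of the regret of Komiyama et al. is
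$$\mu_{\ell(x^*,y)}-\mu_{\ell(x,y^*)}.\tag{1}$$
It is at most $r(x,y)$, so all our upper bounds apply to it.

**Steering.** Let $u_0=o,\dots,u_h=\ell$ be a path, with a pair $(x_i,y_i)$ given at each $u_i$. In the *steered pair* $(x,y)$ both players follow the path. If one player leaves it at $u_i$, the other continues with its strategy from $(x_i,y_i)$. This pair reaches $\ell$. Since $\mathcal L(x)\subseteq\bigcup_i\mathcal L(x_i)$, and likewise for $y$,
$$r(x,y)\le\max_i\overline V(y_i)-\min_i\underline V(x_i).\tag{2}$$
Conversely, a pair whose play passes through $u$ has $\underline V(x)\le V(u)\le\overline V(y)$. Hence the least regret at which $\ell$ can be sampled is
$$r_\ell=\max_iV(u_i)-\min_iV(u_i).$$

Some leaf $\ell^*$ has $r_{\ell^*}=0$. We call it and its path *principal*. The gap is $\Delta(\mu)=\min_{\ell\ne\ell^*}r_\ell$. It equals the minimum of $|V(c)-v|$ over the side nodes $c$ of the principal path.

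**Proof size and search cost.** Let $P=\max_x|\mathcal L(x)|+\max_y|\mathcal L(y)|$. At a leaf put $Q_+=Q_-=1$. At a node $u$ with owner $s$, put
$$Q_{-s}(u)=\sum_cQ_{-s}(c),\qquad Q_s(u)=\max_c\Big\{Q_s(c)+\tfrac12\sum_{c'\ne c}Q_{-s}(c')\Big\},\tag{3}$$
where $c,c'$ range over the children of $u$. This is the standard recursion for noiseless search in uniformly random order, and the subscript is the winner. Let $Q(u)=\max\{Q_+(u),Q_-(u)\}$ and $Q=Q(o)$.

A tree is *layered* if all leaves have the same depth $D$, and nodes of equal depth have the same owner and number of children. In that case $D\le\log_2N$. On the alternating $b$-ary tree, (3) is a linear recursion, and
$$P=b^{\lceil D/2\rceil}+b^{\lfloor D/2\rfloor},\qquad Q\asymp\Big(\frac{b-1+\sqrt{b^2+14b+1}}4\Big)^D.$$

We write $H=\lfloor\log_2N\rfloor+1$ and $\log^+a=\max\{0,\log a\}$, and $d(p,q)$ is the Bernoulli KL divergence. Constants in $O(\cdot)$ are universal unless stated otherwise.

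### 2.1 Regret lower bounds in game trees

Let $\mathcal M=\{\mu\in(0,1)^N:\Delta(\mu)>0\}$. An algorithm is *strongly consistent* if $\mathbb E[R(T)]=o(T^a)$ for all $a>0$ and $\mu\in\mathcal M$.

Fix $\mu\in\mathcal M$ and a side node $c$ of the principal path. Let $z$ be the sign of $V(c)-v$, so that player $z$ can refute the move to $c$. In the subtree of $c$ define the costs
$$C(\ell)=\begin{cases}r_\ell/d(\mu_\ell,v)&\text{if }z(\mu_\ell-v)>0,\\ \infty&\text{otherwise,}\end{cases}\qquad C(u)=\begin{cases}\min_{c'}C(c')&\text{if }s(u)=z,\\ \sum_{c'}C(c')&\text{if }s(u)=-z,\end{cases}$$
where $c'$ ranges over the children of $u$. Then $C(c)$ is the least total cost of the leaves of a strategy of player $z$ at $c$. It is finite, as backward induction shows. Let $C^*(\mu)$ be the sum of $C(c)$ over the side nodes of the principal path.

**Theorem 1 (Asymptotic lower bound).** *For every tree, every strongly consistent algorithm and every $\mu\in\mathcal M$,*
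$$\liminf_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}\ge C^*(\mu).$$

At depth one this is the bound of Lai and Robbins (1985). For a max-min tree of depth two, the inferior first moves contribute $\sum_{i}\min_{j:\mu_{ij}<v}r_{ij}/d(\mu_{ij},v)$, which has the form found by Komiyama et al.

On a layered tree, fix a path and give its leaf mean $1/2$. Give mean $1/2+\Delta$ to the leaves where Min deviates first, and $1/2-\Delta$ to the others. Then
$$C^*=\frac{(P-2)\Delta}{d(1/2+\Delta,1/2)}\ge\frac{P}{12\Delta}.\tag{4}$$
This is the cost of checking a proof. The next theorem gives the cost of finding one.

**Theorem 2 (Finite-time lower bound).** *There is a universal $c_0>0$ with the following property. For every layered tree, algorithm, $T\ge1$ and $\Delta\in(0,1/8]$, some $\mu\in\mathcal M$ with gap at least $\Delta$ satisfies*
$$\mathbb E[R(T)]\ge c_0\min\Big\{T\Delta,\ \frac{Q}{D^2\Delta}\Big\}.$$
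*In particular, $\sup_\mu\mathbb E[R(T)]\ge c_0\min\{T/8,\sqrt{QT}/D\}$. Both statements also hold for the regret (1).*

Both theorems are proved in Appendix A.

## 3 SAB Algorithm

### 3.1 Screened threshold tests

A threshold test decides whether $V(u)$ is above or below $\theta$, up to a tolerance $\eta$. The classical test visits the children of $u$ until one favors the owner (Pearl, 1980). Running it with about $\eta^{-2}$ samples per leaf can incur a large regret.

For example, let a Max root have two children: a leaf of mean $1/2$, and a Min node with leaves of means $1/2$ and $1/4$. The middle leaf has mean $v$, but each visit to it costs $1/4$. A test near $v$ that meets it first pays order $\eta^{-2}$. Balancing this against $T\eta$ gives $T^{2/3}$.

SAB therefore *screens* a node before it enters. It runs two coarser tests at that node, one on each side of $\theta$. Either one of them settles the question, or together they supply a pair that is nearly optimal at the node. We call this pair a *guard*. The coarse tests are themselves pruned and screened.

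Cheap searches with shifted thresholds are used as a pruning heuristic in ProbCut (Buro, 1995). Here their main purpose is to supply the guards.

Given a target precision $\epsilon$, put
$$\rho=32H,\qquad L(\eta)=\log(\rho N\eta/\epsilon).$$

> **Algorithm 1: $\mathrm{Test}(u,\theta,\eta)$.** Returns a sign $z$ and a strategy of player $z$ at $u$. Each leaf $\ell$ of that strategy carries a record $(\eta_\ell,\pi_\ell)$.
>
> 1. *Screening*, performed only if $\rho\eta<1$.
>    - If $\mathrm{Test}(u,\theta+2\rho\eta,\rho\eta)$ has sign $+$, return its result.
>    - If $\mathrm{Test}(u,\theta-2\rho\eta,\rho\eta)$ has sign $-$, return its result.
>    - Otherwise the two strategies just obtained form the guard of this call.
> 2. *Measurement*, if $u$ is a leaf. Let $\pi$ be the pair steered to $u$ by the guards, or any pair reaching $u$ if $\rho\eta\ge1$. Play $\pi$ for $\lceil L(\eta)/\eta^2\rceil$ rounds. Return $+$ if the mean outcome is at least $\theta$, and $-$ otherwise, with record $(\eta,\pi)$.
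> 3. *Search*, if $u$ is internal. Call $\mathrm{Test}(c,\theta,\eta)$ on the children $c$ in order. At the first result of sign $s(u)$, return that sign and the strategy that moves to $c$ and follows this result. If there is none, return $-s(u)$ and the union of the children's strategies.

Before each top-level call we order the children of every node independently and uniformly at random. Within a top-level call, results are stored, and a repeated call with the same arguments returns the stored result.

In Step 2, the guard at the leaf is that of the current call. The guard at an ancestor is that of the unique call on the stack that is executing Step 3 there. When a top-level call starts below the root, the caller supplies the remaining guards.

### 3.2 SAB1 algorithm

SAB1 works in phases. A phase finds a candidate proof at a confidence level that does not depend on $T$. Only the leaves of that proof are then sampled at a logarithmic rate.

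> **Algorithm 2: SAB1.** For $i=1,2,\dots$, run the following phase with $\epsilon=\epsilon_i=\frac14(\frac34)^i$ and fresh samples.
>
> (a) *Locate.* Start from $\theta=1/2$, $\eta=1/4$ and any pair $(x,y)$. Repeat $i$ times: call $\mathrm{Test}(o,\theta,\eta)$ and let $z$ be its sign; replace player $z$'s strategy by the returned one; set $\theta\leftarrow\theta+z\eta/2$ and then $\eta\leftarrow3\eta/4$.
>
> (b) *Wait.* Play $(x,y)$ for $\lceil QH^2/\epsilon^2\rceil$ rounds.
>
> (c) *Refute.* Let $\hat\ell=\ell(x,y)$. For each side node $c$ of the path to $\hat\ell$, let $z$ be the opponent of the owner of its parent, and call $\mathrm{Test}(c,\theta+4z\epsilon,\epsilon)$. The guards above $c$ are the restrictions of $(x,y)$. If the returned sign is not $z$, end the phase.
>
> If all calls succeed, let $(\hat x,\hat y)$ follow the path to $\hat\ell$ and answer deviations with the returned strategies. Let $W$ be the set of leaves of those strategies, with signs $z_\ell$. Give $\hat\ell$ the record $(\epsilon,(\hat x,\hat y))$.
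>
> (d) *Audit and exploit.* For $j=1,2,\dots$:
>    - For each $\ell\in W\cup\{\hat\ell\}$, play $\pi_\ell$ until $\ell$ has $\lceil8(j+\log 8N)/\eta_\ell^2\rceil$ audit samples in total. Let $\bar\mu_\ell$ be their mean.
>    - If $z_\ell(\bar\mu_\ell-\bar\mu_{\hat\ell})<\eta_\ell/2$ for some $\ell\in W$, end the phase.
>    - Otherwise play $(\hat x,\hat y)$ for $\lceil2^j/\epsilon^2\rceil$ rounds.

**Theorem 3.** *For every tree, every $\mu\in[0,1]^N$ and every $T$, SAB1 satisfies*
$$\mathbb E[R(T)]=O\big(H\sqrt{QT}\big).$$
*If $\Delta=\Delta(\mu)>0$, it also satisfies*
$$\mathbb E[R(T)]=O\Big(\frac{PH\log^+(T\Delta^2)+QH^2}{\Delta}\Big).$$

The proof is in Section 4. By Theorem 2, the minimax regret on every layered tree is $\min\{T,\sqrt{QT}\}$ within a factor $O(\log^2N)$. By (4) and Theorem 2, both terms of the second bound are necessary up to powers of $\log N$.

### 3.3 SAB2 algorithm

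SAB1 audits the first proof that it finds, which need not be the cheapest. SAB2 also looks for the cheapest proof, by a very slow uniform exploration. It follows the estimate-and-test approach to structured bandits (Graves and Lai, 1997; Combes et al., 2017; Dong and Ma, 2023), with SAB1 as the fallback.

SAB2 keeps *planning* samples, *test* samples and the samples of SAB1 separate, and retains them across epochs. Let $\beta_k=\log(k^22^k)$ and $\delta_k=k^{-1/10}$.

> **Algorithm 3: SAB2.** Epoch $k=1,2,\dots$ begins with the following check, which stops as soon as it fails.
>
> 1. Fail if $k<N^2$. Bring the number of planning samples of every leaf up to $\lfloor\sqrt k/N\rfloor$. Hats denote quantities computed from their means $\hat\mu$, and $\hat\ell$ is the principal leaf of $\hat\mu$. Fail if $\hat\mu\notin\mathcal M$.
> 2. Build a refutation at each side node of the path to $\hat\ell$: at each of its nodes $u$, the refuting player takes the first child $c$, in a fixed order, with $\hat C(c)\le(1+\delta_k)\hat C(u)$. Define $W$, $z_\ell$ and $(\hat x,\hat y)$ from these strategies as in SAB1.
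> 3. Put $m_{\hat\ell}=k^2$, and $m_\ell=\lceil(1+\delta_k)\beta_k/d(\hat\mu_\ell,\hat v)\rceil$ for $\ell\in W$. Fail if $\sum_{\ell\in W}m_\ell>k^2$.
> 4. Bring the number of test samples of each of these leaves up to $m_\ell$. For $\hat\ell$ play $(\hat x,\hat y)$. For $\ell\in W$ play a pair that reaches $\ell$ with regret $\hat r_\ell$ under $\hat\mu$. Let $\bar\mu_\ell$ be the mean of the first $m_\ell$ test samples.
> 5. Put $v_\ell=\bar\mu_{\hat\ell}+z_\ell/\sqrt k$. Pass if $z_\ell(\bar\mu_\ell-v_\ell)>0$ and $m_\ell\,d(\bar\mu_\ell,v_\ell)\ge\beta_k$ for all $\ell\in W$.
>
> If the check passes, play $(\hat x,\hat y)$ for $2^k$ rounds. Otherwise resume SAB1 for $2^k$ rounds.

**Theorem 4.** *For every tree, every $\mu$ and every $T\ge2$, the expected regret of SAB2 exceeds that of SAB1 by at most $O(\log^3T)$. In particular, it is $O(H\sqrt{QT})$. Moreover, for every $\mu\in\mathcal M$,*
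$$\lim_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}=C^*(\mu).$$

The cheapest proof need not be unique. Theorem 4 is proved in Appendix D.

## 4 Regret Analysis

We state two lemmas about a single phase and derive Theorem 3 from them. Probabilities are conditional on the start of the phase.

A measurement is identified by its leaf, the precision of its top-level call, and the word $\omega\in\{+,-\}^j$ of threshold shifts that leads to it. No identifier is used twice, because results are stored and the calls in (c) concern disjoint subtrees. We may therefore draw the samples of all possible measurements in advance. We call these samples the *data*. Define
$$\xi=\max\big(|\text{sample mean}-\mu_\ell|-\eta\big)^+,$$
where the maximum is over all identifiers, and $\ell$ and $\eta$ are the leaf and precision of the identifier.

The first lemma shows that a precise measurement is made only with a nearly optimal pair.

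**Lemma 5.** *We have $\mathbb P(\xi>0)\le1/100$ and $\mathbb E[\xi]\le\epsilon/N$. The measurements of the phase take at most $10NL(\epsilon)/\epsilon^2$ rounds. Moreover:*

*(i) If $\mathrm{Test}(u,\theta,\eta)$ returns sign $z$, then every leaf $\ell$ of its strategy has $\eta\le\eta_\ell<1$ and $z(\mu_\ell-\theta)\ge\eta_\ell-2\eta-\xi$.*

*(ii) After step (a), $\underline V(x)\ge\theta-2\epsilon-\xi$ and $\overline V(y)\le\theta+2\epsilon+\xi$.*

*(iii) The pair played in a measurement of precision $\eta$ has regret at most $6\rho\eta+2\xi$.*

Give a measurement of precision $\eta$ the *weight* $a(\eta)=L(\eta)/\eta$. The second lemma shows that all levels of screening together add only a constant factor to the search cost.

**Lemma 6.** *Fix the data. The expected total weight, over the random orders, of the measurements made by a top-level call $\mathrm{Test}(u,\theta,\eta)$ is at most $e\,Q(u)\,a(\eta)$.*

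The lemmas are proved in Appendices B and C.

**Proof of Theorem 3.** Put $B=QH^2$, and note that $L(\epsilon)=O(H)$.

*Steps (a) to (c).* By Lemma 5(iii), a measurement of precision $\eta$ costs at most $12\rho\,a(\eta)$, plus $2\xi$ per round. By the first assertions of that lemma, the second parts sum to $O(H/\epsilon)$ in expectation.

The calls in (a) have precisions $\epsilon(4/3)^n$ with $1\le n\le i$. The nodes tested in (c) have $\sum_cQ(c)\le4Q$ by Fact 7. By Lemma 6, the expected sum of the first parts is at most
$$12e\rho\,Q\Big(4a(\epsilon)+\sum_{n\ge1}a\big(\epsilon(4/3)^n\big)\Big)=O(B/\epsilon).$$
By Lemma 5(ii), step (b) also costs $O(B/\epsilon)$.

*Step (d).* If this step is reached, Lemma 5(i) and (ii) give
$$z_\ell(\mu_\ell-\mu_{\hat\ell})\ge\eta_\ell-2\xi\qquad(\ell\in W).\tag{5}$$
In particular, $r(\hat x,\hat y)\le4\xi$.

Condition on steps (a) to (c), and draw the audit samples in advance. Let $\mathcal F_j$ be the event that some leaf has $|\bar\mu_\ell-\mu_\ell|>\eta_\ell/4$ at the sample sizes of audit $j$. Hoeffding's inequality gives $\mathbb P(\mathcal F_j)\le e^{-j}/4$. Since $\eta_\ell\ge\epsilon$, two statements hold outside $\mathcal F_j$:

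- If audit $j$ passes, then $z_\ell(\mu_\ell-\mu_{\hat\ell})\ge0$ on $W$, and so $r(\hat x,\hat y)=0$.
- If $\xi=0$, then audit $j$ passes, by (5).

By the first statement, exploitation costs at most $\mathbb E[\xi]\sum_j\lceil2^j/\epsilon^2\rceil e^{-j}=O(1/\epsilon)$.

An audit that begins by round $T$ has $j=O(1+\log^+(T\epsilon^2))$. At most $P$ leaves are audited, and an audit sample of $\ell$ costs at most $6\rho\eta_\ell+4\xi$. So the audits cost $O(PH(H+\log^+(T\epsilon^2))/\epsilon)$ in expectation. As $P\le2Q$, the expected regret of the phase within the first $T$ rounds is $O(\Phi(\epsilon))$, where
$$\Phi(\epsilon)=\frac{B+PH\log^+(T\epsilon^2)}{\epsilon}.$$

*The first bound.* If $T\le B$, then $R(T)\le T\le\sqrt{BT}$. Otherwise, because of step (b), every phase that begins by round $T$ has $\epsilon=q\sqrt{B/T}$ with $q\ge3/16$. Since $\log B=O(H)$ and $PH^2\le2B$,
$$\Phi(\epsilon)=O\Big(\sqrt{BT}\cdot\frac{1+\log^+q}{q}\Big).$$
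The values of $q$ form a geometric sequence, so the sum over phases is $O(\sqrt{BT})$.

*The second bound.* Suppose that $7\epsilon<\Delta$ and $\xi=0$. Lemma 5(ii) gives $r(x,y)\le4\epsilon$. Hence $\hat\ell=\ell^*$ and $|\theta-v|\le2\epsilon$.

If a call in (c) returned $-z$, Lemma 5(i) would give $z(V(c)-\theta)\le5\epsilon$, and so $z(V(c)-v)\le7\epsilon$. This contradicts $z(V(c)-v)\ge\Delta$. The phase therefore reaches (d), and it never ends unless some $\mathcal F_j$ occurs.

Thus a phase with $7\epsilon<\Delta$ ends with probability at most $1/100+\sum_je^{-j}/4<1/4$. Let $i^*$ be the first such phase, so that $3\Delta/28\le\epsilon_{i^*}<\Delta/7$. Then
$$\mathbb E[R(T)]=O\Big(\sum_{i<i^*}\Phi(\epsilon_i)+\sum_{n\ge0}4^{-n}\Phi(\epsilon_{i^*+n})\Big).$$
We have $\Phi(\epsilon_{i^*-n})=O((1+n)(3/4)^n\Phi(\Delta))$ and $\Phi(\epsilon_{i^*+n})=O((4/3)^n\Phi(\Delta))$. Both sums are therefore $O(\Phi(\Delta))$. ∎

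## 5 Discussion

The saving found by Komiyama et al. compounds over the levels of a game. On layered trees, up to logarithms, self-play has the minimax regret of a bandit problem with $Q$ arms and the worst-case $\log T$ coefficient of one with $P$ arms. Three questions remain.

First, Theorem 2 concerns layered trees. On unbalanced trees a uniformly random order need not be the best way to search, and we do not claim that $Q$ is optimal there. We also do not know whether any factor of $\log N$ is necessary.

Second, SAB2 starts looking for the cheapest proof only when $\log T$ is of order $N^2$. Its optimal constant is therefore a purely asymptotic statement. It would be useful to know how early this constant can be approached.

Third, our analysis uses a tree without chance moves. The optimal regret with transpositions or chance moves is not determined here.

## Appendix A. Proofs on Regret Lower Bounds

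### A.1 Proof of Theorem 1

Let $T_\ell$ be the number of visits to $\ell$ in $T$ rounds, so that $R(T)\ge\sum_\ell r_\ell T_\ell$. We may assume that the lower limit is finite. Pass to a subsequence that attains it and along which $\mathbb E[T_\ell]/\log T\to n_\ell<\infty$ for every $\ell\ne\ell^*$. It suffices to prove that $\sum_{\ell\text{ below }c}n_\ell r_\ell\ge C(c)$ for each side node $c$ of the principal path. By symmetry, assume that $V(c)<v$, so that the parent of $c$ belongs to Max.

Fix a Max strategy $x$ at $c$. Take $\mu'\in(0,1)^N$ with distinct entries, with $\mu'_{\ell^*}=v$, and with $\mu'_\ell>v$ on $\mathcal L(x)$. Distinct entries imply $\mu'\in\mathcal M$. Under $\mu'$ the parent of $c$ has value above $v$, so every visit to $\ell^*$ incurs a fixed positive regret.

Strong consistency gives $\mathbb E[T_{\ell^*}]/T\to1$ and $\mathbb E'[T_{\ell^*}]=o(T^a)$ for all $a>0$. Fact 9 with $Z=T_{\ell^*}/T$ now yields $\sum_{\ell\ne\ell^*}n_\ell\,d(\mu_\ell,\mu'_\ell)\ge1$. Let $\mu'_\ell$ tend to $\max\{\mu_\ell,v\}$ on $\mathcal L(x)$, and to $\mu_\ell$ elsewhere. We obtain
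$$\sum_{\ell\in\mathcal L(x)}F(\ell)\ge1,\qquad\text{where }F(\ell)=n_\ell\,d(\mu_\ell,v)\mathbf 1\{\mu_\ell<v\}.$$

Extend $F$ by taking minima at Max nodes and sums at Min nodes. Since $x$ was arbitrary, $F(c)\ge1$. We claim that $\sum_{\ell\text{ below }u}n_\ell r_\ell\ge F(u)C(u)$ throughout the subtree of $c$, with $0\cdot\infty=0$. This is immediate at a leaf. At an internal node, one of $F$ and $C$ is a sum and the other is a minimum, so $\sum_{c'}F(c')C(c')\ge F(u)C(u)$. The claim follows by induction, and the case $u=c$ completes the proof. ∎

### A.2 Proof of Theorem 2

By symmetry, assume that the root belongs to Max.

**First step (the instances).** Every internal node $u$ independently draws a uniformly random *special* child $J_u$. Assign signs from the top down, starting from $\sigma_o=+$. The special child of $u$ inherits $\sigma_u$, and the other children receive $-s(u)$. Then $\sigma_u$ is the minimax value of the leaf signs below $u$. This is the hard distribution of Saks and Wigderson (1986).

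Let $\chi_\ell=1$ if Min takes a child other than its first somewhere on the path to $\ell$, and let $\chi_\ell=0$ otherwise. Put
$$\mu_\ell=\tfrac12+\Delta(\sigma_\ell+\chi_\ell).$$
Consider the path on which Max takes special children and Min takes first children. All its nodes have sign $+$, and its leaf has mean $1/2+\Delta$. A side node with a Max parent has sign $-$, so its value is at most $1/2$. A side node with a Min parent has sign $+$ and value $1/2+2\Delta$. Hence this path is principal, the gap is at least $\Delta$, and a first move other than $J_o$ costs at least $\Delta$, even under (1).

**Second step (giving away weak evidence).** Attach to each leaf a sequence of independent $\pm1$ coins of mean $4\Delta\sigma_\ell$. Generate an outcome at $\ell$ as follows. With probability $1/2$ use the next coin, counting $+1$ as a win. Otherwise draw an independent Bernoulli variable of mean $1/2+2\Delta\chi_\ell$. The outcome has mean $\mu_\ell$.

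Let $m=\lfloor1/(72D\Delta)\rfloor$. The *hint* of a leaf is the initial segment of its coins up to the first time their sum is $\pm m$. It is empty if $m=0$. A leaf is *opened* when a coin beyond its hint is used. Stopped random walks are used in a similar way by Ben-David and Blais (2020).

Let $X$ be the number of leaves opened in $n$ rounds, and let $S_\ell$ be the sum of the hint coins of $\ell$ used so far. Given the signs and the past, a round increases $\sum_\ell S_\ell^2$ by at most $1+8\Delta m\le2$ in expectation. Hence $m^2\mathbb E[X]\le2n$. Also $X\le n$, so
$$\mathbb E[X]\le\frac{8n}{(m+1)^2}\le8n(72D\Delta)^2.\tag{6}$$

Let $\Lambda_u(z)$ be the probability of the hints below $u$ when $u$ is given sign $z$, and put $\tau=1/(8D)$. At a leaf,
$$\Big|\log\frac{\Lambda_\ell(+)}{\Lambda_\ell(-)}\Big|=m\log\frac{1+4\Delta}{1-4\Delta}\le9m\Delta\le\tau.$$
At a node with owner $s$ and $b$ children,
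$$\frac{\Lambda_u(s)}{\Lambda_u(-s)}=\frac1b\sum_c\frac{\Lambda_c(s)}{\Lambda_c(-s)}.$$
So all these ratios lie in $[e^{-\tau},e^\tau]$.

By Bayes' rule, given all hints, the signs are still generated from the top down. The special children are now drawn independently with probabilities $p_u(c)\propto\Lambda_c(s)/\Lambda_c(-s)$. (If $\sigma_u=-s$, the choice of $J_u$ affects no sign, so we may draw it from $p_u$ in that case too.) With $\kappa=e^{2\tau}$, we have $1/\kappa\le b\,p_u(c)\le\kappa$.

Generate the coins beyond the hints from $\sigma_\ell$ and independent uniform variables. Given the hints, the first $n$ rounds then form a randomized procedure that reads $\sigma_\ell$ only when it opens $\ell$.

**Third step (the cost of search).** We adapt the level-by-level argument of Saks and Wigderson; see also Santha (1995) and Sanyal (2024). Say that $u$ is *hit* if the leaf reached from $u$ by following special children is opened. Put $Y_u=Q_{\sigma_u}(u)\mathbf 1\{u\text{ is hit}\}$. We claim that every internal node satisfies
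$$\mathbb E\Big[\sum_cY_c\Big]\ge\kappa^{-2}\,\mathbb E[Y_u].\tag{7}$$

Condition on the hints, the randomness of the procedure, and all special children except $J_u$. This fixes $\sigma_u$ and the leaves $\ell_1,\dots,\ell_b$ reached from the children of $u$ along special children. It also fixes the sign of every other leaf, which is determined by the last non-special edge on its path, if there is one.

Let $s=s(u)$. Consider the *reference run*, in which $\ell_1,\dots,\ell_b$ all have sign $-s$, and suppose that it opens $k$ of them. The actual run agrees with it until $u$ is hit. So $u$ is hit with probability at most $\kappa k/b$.

Write $q_\pm$ for the common value of $Q_\pm$ at the children. If $\sigma_u=-s$, then $\sum_cY_c=kq_{-s}=(k/b)Q_{-s}(u)$. If $\sigma_u=s$, we sum over the position of $J_u$ in the reference run. The conditional expectation of $\sum_cY_c$ is at least
$$\frac1{\kappa b}\Big(\sum_{i=1}^k\big(q_s+(i-1)q_{-s}\big)+(b-k)kq_{-s}\Big)=\frac k{\kappa b}\Big(q_s+\Big(b-\frac{k+1}2\Big)q_{-s}\Big)\ge\frac{k}{\kappa b}Q_s(u).$$
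This proves (7). Summing it level by level, and using $\kappa^{2D}=e^{1/2}<2$ and Fact 7, gives
$$\mathbb E[X]\ge\tfrac14Q\,\mathbb P(o\text{ is hit}).\tag{8}$$

**Last step.** By (6) and (8), there is a universal $c_1>0$ such that $\mathbb P(o\text{ is hit})\le0.1$ whenever $n\le c_1Q/(D\Delta)^2$.

Apply the conditioning above with $u=o$. If $o$ is not hit, the first move in round $n+1$ is that of the reference run. This fixed move equals $J_o$ with probability at most $\kappa/2<0.65$. So the first move is wrong with probability at least $1/4$.

There are at least $\min\{T,c_1Q/(D\Delta)^2\}$ such rounds, which proves the bound on average over the instances, and hence for one of them. The second statement follows by taking $\Delta=\min\{1/8,\sqrt{Q/T}/D\}$. ∎

## Appendix B. Proof of Lemma 5

For a given leaf and given $n,j\ge0$, at most $2^j$ identifiers have top-level precision $\epsilon(4/3)^n$ and a word of length $j$. Their precision is $\eta=\epsilon(4/3)^n\rho^j<1$. Since $\rho\ge64$, the sum over the identifiers of one leaf satisfies
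$$\sum\frac\epsilon\eta\le\sum_{n\ge0}(3/4)^n\sum_{j\ge0}(2/\rho)^j\le5.\tag{9}$$

By Hoeffding's inequality, the error of a measurement exceeds $\eta+t$ with probability at most $2e^{-2L(\eta)}e^{-4L(\eta)t/\eta}$. Here $L(\eta)\ge1$ and $e^{-2L(\eta)}=(\epsilon/(\rho N\eta))^2$. Its excess over $\eta$ is therefore positive with probability at most $2e^{-2L(\eta)}$, and has mean at most $\eta e^{-2L(\eta)}$. By (9),
$$\mathbb P(\xi>0)\le\frac{10}{\rho^2N},\qquad\mathbb E[\xi]\le\frac{5\epsilon}{\rho^2N}.$$
A measurement takes at most $2L(\eta)/\eta^2$ rounds, and $L(\eta)\le L(\epsilon)\eta/\epsilon$. So (9) also gives the bound on the number of rounds.

(i) We use induction over the calls. A measurement gives $z(\mu_\ell-\theta)\ge-\eta-\xi$ with $\eta_\ell=\eta$, as required. A result returned by screening satisfies $z(\mu_\ell-\theta)-2\rho\eta\ge\eta_\ell-2\rho\eta-\xi$, which is stronger than required. Step 3 only combines results with the same $\theta$, $\eta$ and sign.

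(ii) The inequalities $\underline V(x)\ge\theta-2\eta-\xi$ and $\overline V(y)\le\theta+2\eta+\xi$ hold at the start of (a). Suppose that a call returns $+$. By (i), the new $x$ has $\underline V(x)\ge\theta-\eta-\xi$. The updated parameters satisfy $\theta'-2\eta'=\theta-\eta$ and $\theta'+2\eta'=\theta+2\eta$, so both inequalities persist. The other sign is symmetric. At the end, $\eta=\epsilon$.

(iii) This is trivial if $\rho\eta\ge1$, so assume that $\rho\eta<1$. Define the *window* of a call as $[\theta-3\rho\eta,\theta+3\rho\eta]$. By (i), the values $\underline V$ and $\overline V$ of its guard lie within $\xi$ of its window.

Step 3 passes the window on unchanged. The window of a screening call contains that of its caller, since $3\rho^2\eta\ge5\rho\eta$. Every call on the stack has precision at most $\eta$, so the required guards exist. Their values lie within $\xi$ of the window of the measurement. By (ii), the same holds for the guards supplied in step (c), because the top-level window there contains $[\theta-2\epsilon,\theta+2\epsilon]$. Now apply (2). ∎

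## Appendix C. Proof of Lemma 6

Within a top-level call, identify a call by its node and its word, $(u,\omega)$. Once the data are fixed, its sign $\sigma(u,\omega)$ does not depend on the random orders. This follows by induction, since Step 3 returns $s(u)$ exactly when some child has that sign.

Let $\Gamma(u,\omega)$ be the set of measurements that the call needs when no results are stored beforehand. It depends only on the orders inside the subtree of $u$. It is the union of the sets of its subcalls, together with its own measurement if it makes one. Because results are stored, each member is performed only once.

Put $w_h=(1+1/H)^{h+1}$ for $h\ge-1$. We show by induction on $h\ge0$ that, if $u$ has fewer than $2^{h+1}$ leaves and the call has precision $\eta$, then
$$\mathbb E[\text{weight of }\Gamma(u,\omega)]\le w_h\,a(\eta)\,Q_{\sigma(u,\omega)}(u).\tag{10}$$
The lemma is the case $h=H-1$, since $w_{H-1}\le e$.

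Follow the path from $u$ that always moves to a child with the most leaves. Each side node has at most half as many leaves as $u$, so (10) holds there with $w_{h-1}$. If $h=0$, there are no side nodes.

An *item* is a call at a side node, or a measurement at the last node of the path, that is issued by a call on the path. The weight of $\Gamma(u,\omega)$ is at most the sum of the weights of the distinct items. We treat the items with word $\omega$ and those with longer words separately.

**Items with word $\omega$.** For a node $p$ on the path, let $g(p)$ be the expected total weight of the items with word $\omega$ that arise from the call $(p,\omega)$. We show from the bottom up that
$$g(p)\le w_{h-1}\,a(\eta)\,Q_{\sigma(p,\omega)}(p).\tag{11}$$
If the call returns during screening, then $g(p)=0$. If it measures a leaf, then $g(p)=a(\eta)$.

Otherwise, a visited child $c$ contributes at most $w_{h-1}a(\eta)Q_{\sigma(c,\omega)}(c)$ in expectation, independently of the order at $p$. Let $s=s(p)$. If all children have sign $-s$, then (11) follows from the first part of (3). If not, exactly one child of sign $s$ is visited, and each child of sign $-s$ is visited with probability at most $1/2$. Then (11) follows from the second part of (3).

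**Items with longer words.** We charge for every such item, whether or not it is issued. There are at most $2^j$ extensions of $\omega$ by $j$ letters. Since $L(\rho\eta)\le2L(\eta)$, we have $a(\rho^j\eta)\le(2/\rho)^ja(\eta)$. By Fact 7, the expected total weight is at most
$$w_{h-1}a(\eta)\Big(1+\sum_{c\text{ side}}Q(c)\Big)\sum_{j\ge1}(4/\rho)^j\le\frac{16}{\rho-4}\,w_{h-1}a(\eta)\,Q_{\sigma(u,\omega)}(u).$$
As $16/(\rho-4)\le1/H$, adding (11) for $p=u$ proves (10). ∎

## Appendix D. Optimal Regret Bound: Proof of Theorem 4

Draw in advance the planning samples, the test samples and the whole trajectory of SAB1. These three are independent. An epoch that begins by round $T$ has index at most $k_T=\lfloor\log_2T\rfloor+1$.

**First step (false passes).** Condition on the planning samples, and suppose that $r(\hat x,\hat y)>0$ in epoch $k$. Then some fixed $\ell\in W$ has $z_\ell(\mu_\ell-\mu_{\hat\ell})<0$.

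Except with probability $2e^{-2k}$, we have $|\bar\mu_{\hat\ell}-\mu_{\hat\ell}|\le1/\sqrt k$. If this holds and the check passes, then $v_\ell$ lies between $\mu_\ell$ and $\bar\mu_\ell$. Hence $z_\ell(\bar\mu_\ell-\mu_\ell)>0$ and $m_\ell\,d(\bar\mu_\ell,\mu_\ell)\ge\beta_k$. By Fact 8 this has probability at most $e^{-\beta_k}$. The expected regret of all rounds that follow passed checks is therefore at most
$$\sum_k2^k\big(2e^{-2k}+e^{-\beta_k}\big)=O(1).$$

The check of epoch $k$ takes at most $3k^2$ rounds, and SAB1 runs for at most $T$ rounds. Since regrets are nonnegative, the finite-time assertions follow.

**Second step (good epochs).** Fix $\mu\in\mathcal M$. From here on, constants may depend on $\mu$ and the tree. Let $\mathcal G_k$ be the event that, for every leaf, the following are within $k^{-1/5}$ of $\mu_\ell$:

- the planning mean of epoch $k$;
- the mean of the first $m$ test samples, for every $m\ge\sqrt k$.

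By Hoeffding's inequality and a union bound, $\mathbb P(\mathcal G_k^c)\le\exp(-\Omega(k^{1/10}))$ for large $k$.

Assume that $\mathcal G_k$ holds and $k$ is large. Then $\hat\mu\in\mathcal M$ and $\hat\ell=\ell^*$. Every finite $C(u)$ is estimated within a factor $1+O(k^{-1/5})$. If $C(\ell)=\infty$, then either $\hat C(\ell)=\infty$, or $d(\hat\mu_\ell,\hat v)=O(k^{-2/5})$ while $\hat r_\ell\ge\Delta(\mu)/2$. So every infinite $C(u)$ has an estimate of order at least $k^{2/5}$.

Since $\delta_k\to0$ and $k^{-1/5}=o(\delta_k)$, Step 2 selects the first true minimizer at every node that it reaches. Thus $W$ equals a fixed set $W^*$, the pair $(\hat x,\hat y)$ has zero regret, and
$$\sum_{\ell\in W^*}\frac{r_\ell}{d(\mu_\ell,v)}=C^*(\mu).$$
For $\ell\in W^*$ we have $m_\ell=(1+o(1))k\log2/d(\mu_\ell,v)$, so Step 3 does not fail. Moreover, $z_\ell(\bar\mu_\ell-v_\ell)>0$ and $d(\bar\mu_\ell,v_\ell)/d(\hat\mu_\ell,\hat v)=1+O(k^{-1/5})$. Hence the check passes. A test sample of $\ell\in W^*$ costs at most $r_\ell+4k^{-1/5}$, and a test sample of $\ell^*$ costs nothing.

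**Last step (regret bound).** Fix a large $k_1$. Earlier epochs cost a constant, and all planning samples together cost at most $\sqrt{k_T}$.

By the end of epoch $k$, SAB1 has played at most $2^{k+1}$ rounds. Its regret over that many rounds is independent of $\mathcal G_k$ and has expectation $O(k)$ by Theorem 3. So the checks and the SAB1 rounds of all epochs in which $\mathcal G_k$ fails cost $\sum_kO(k^2)\,\mathbb P(\mathcal G_k^c)=O(1)$.

Test samples are retained. The good epochs from $k_1$ to $k_T$ therefore draw at most $(1+o(1))\log T/d(\mu_\ell,v)$ test samples of $\ell\in W^*$ in total. Together with the first step,
$$\limsup_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}\le\sum_{\ell\in W^*}\frac{r_\ell+4k_1^{-1/5}}{d(\mu_\ell,v)}.$$
Letting $k_1\to\infty$ gives the upper limit $C^*(\mu)$. In particular SAB2 is strongly consistent, and Theorem 1 gives the matching lower limit. ∎

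## Appendix E. Facts

**Fact 7 (Properties of $Q$).** *We have $P\le2Q\le2N$. For every node $u$, sign $z$, and path from $u$ to a leaf,*
$$Q(u)\le2Q_z(u),\qquad 1+\sum_{c\text{ side}}Q(c)\le4Q_z(u).$$

*Proof.* Induction on (3) gives $|\mathcal L(x)|\le Q_+(o)$, $|\mathcal L(y)|\le Q_-(o)$ and $Q\le N$. If $Q_s/Q_{-s}\in[1/2,2]$ at all children of $u$, then (3) gives the same at $u$. This proves the first displayed inequality. Together with (3), it implies $Q_z(u)\ge Q_z(c)+\frac14\sum_{c'\ne c}Q(c')$ for every child $c$. Summing along the path proves the second. ∎

**Fact 8 (Chernoff and Hoeffding bounds).** *Let $\bar\mu$ be the mean of $n$ independent Bernoulli$(\mu)$ variables. For $t,\beta>0$ and either sign $z$,*
$$\mathbb P(|\bar\mu-\mu|>t)\le2e^{-2nt^2},\qquad\mathbb P\big(z(\bar\mu-\mu)>0,\ n\,d(\bar\mu,\mu)\ge\beta\big)\le e^{-\beta}.$$

**Fact 9 (Change of measure; Garivier et al., 2019).** *Run an algorithm for $T$ rounds under $\mu$ and under $\mu'$, and let $T_\ell$ count the samples of $\ell$. Every $[0,1]$-valued function $Z$ of the history satisfies*
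$$\sum_\ell\mathbb E[T_\ell]\,d(\mu_\ell,\mu'_\ell)\ge d\big(\mathbb E[Z],\mathbb E'[Z]\big)\ge\mathbb E[Z]\log\frac1{\mathbb E'[Z]}-\log2.$$
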